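# Counting Minimal Separators in Multi-State Perfect Phylogeny Data: A Threshold at Five States, in the Worst Case and under the Coalescent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gusfield's chordal-graph method for the *Multi-State Perfect Phylogeny Problem* with missing data begins by listing the minimal separators of the partition intersection graph. He found that simulated data with a perfect phylogeny has surprisingly few of them, and suggested that this has a structural or a probabilistic explanation. We determine how far either kind of explanation can go, for a fixed number $k$ of states.

For complete data with $m$ characters and a perfect phylogeny, the largest possible number of minimal separators is $\Theta(m)$ for $k=2,3$, is $\Theta(m^2)$ for $k=4$, and is $2^{\Theta(m)}$ for $k\ge5$. We extend this classification to any fixed number of missing entries per character. We then show that the same threshold holds for the coalescent generator used in the experiments. With $m$ taxa, $m$ characters and no missing entries, the number of illegal minimal separators is, with high probability, $m^{1/2+o(1)}$ for $k=3$ and $m^{2/3+o(1)}$ for $k=4$. For every fixed $k\ge5$ it lies between $2^{m^{1/12-o(1)}}$ and $2^{m^{1/4+o(1)}}$, and this lower bound survives random deletion of entries at any fixed rate below one. So for $k\ge5$, any method that lists all minimal separators takes superpolynomial time on almost all such inputs.

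**Keywords:** perfect phylogeny, minimal separators, partition intersection graph, missing data, coalescent, lower bounds.

## 1 Introduction and Background

Let $M$ be a matrix with $n$ rows (*taxa*) and $m$ columns (*characters*), in which each entry is either missing or an integer in $\{1,\dots,k\}$. A **perfect phylogeny** for $M$ is a tree whose leaves are the taxa, with a vector in $\{1,\dots,k\}^m$ at every node. The vector at a leaf must agree with the known entries of its row, and the nodes that have any given value in any given coordinate must be connected.

We identify a *state* of a character with the nonempty set of taxa known to have it. States of different characters are regarded as different even when they are equal as sets. The **partition intersection graph** $G(M)$ has the states as its vertices, and two states are adjacent when they share a taxon. Its triangulations characterize the existence of a perfect phylogeny [4,5].

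A *minimal separator* is a set $S$ of vertices that separates some two other vertices, and has no proper subset separating the same two. Equivalently, $G(M)-S$ has at least two *full* components, meaning components in which every member of $S$ has a neighbor. A minimal separator is *illegal* if it contains two states of one character, and is *legal* otherwise.

Gusfield [5] characterized the matrices with a perfect phylogeny by the way their legal and illegal minimal separators cross (his Theorem MSP). The resulting method lists all minimal separators with the algorithm of [3], and builds an integer linear program (ILP) that has an inequality for each illegal one. A graph can have exponentially many minimal separators, but his simulated inputs had very few. For $n=m=100$, $k=10$ and no missing entries, the averages were 122 legal and 33 illegal ones. He suggested that multi-state perfect phylogenies have further combinatorial structure, and expected that an explanation would involve the random generator. Gysel [6] later cited the same observation as motivation for algorithms whose running time is polynomial in the number of minimal separators.

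In this paper we study the two problems that these suggestions raise.

**The Worst-Case Separator (WS) Problem:** Consider the $k$-state matrices that have $m$ characters, at most $t$ missing entries in each character, and a perfect phylogeny. What is the largest number $f_{k,t}(m)$ of minimal separators of $G(M)$?

**Theorem 1 (WS).** *For fixed $k\ge2$ and $t\ge0$,*
$$
f_{k,t}(m)=
\begin{cases}
\Theta(m) & \text{if } k=2 \text{ or } (k,t)=(3,0),\\
\Theta(m^2) & \text{if } (k,t)=(4,0) \text{ or } (k,t)=(3,1),\\
2^{\Theta(m)} & \text{if } k\ge3 \text{ and } k+t\ge5.
\end{cases}
$$
*In the last two cases the lower bounds hold for the illegal minimal separators alone.*

The examples are small. One is a complete five-state matrix with 77 taxa, 100 characters, a perfect phylogeny, and more than 33 million illegal minimal separators.

**The Coalescent Separator (CS) Problem:** How many illegal minimal separators does a typical simulated input have?

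The generator in [5, Section 4] obtains binary sites from the program *ms* [8], run without recombination, and combines them in groups of $k-1$. With the number of sites fixed, this is the following model.

1. Start with two lineages at a root. For $j=2,\dots,n$, the period with $j$ lineages lasts an independent exponential time $\xi_j$ of rate $\binom j2$. For $j<n$ it ends when a uniformly chosen lineage splits in two. This gives the coalescent tree [10].
2. For each character, independently place $k-1$ mutations uniformly on the total length of the tree. Two taxa have the same state when none of these mutations lies on the path between them.
3. Delete each entry independently with probability $p$.

The matrix always has a perfect phylogeny. We take $n=m$, as in all of Table 2 of [5]. "With high probability" means with probability tending to one as $m\to\infty$.

**Theorem 2 (CS).** *Fix $k\ge2$, and let $n=m$ and $p=0$. With high probability, the number $I$ of illegal minimal separators of $G(M)$ satisfies*
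$$
\begin{array}{ll}
I=0 & \text{if } k=2,\\
I=m^{1/2+o(1)} & \text{if } k=3,\\
I=m^{2/3+o(1)} & \text{if } k=4,\\
2^{m^{1/12-o(1)}}\le I\le 2^{m^{1/4+o(1)}} & \text{if } k\ge5.
\end{array}
$$
*For $k\ge5$, the lower bound also holds for every fixed $p<1$.*

So for fixed $k\ge5$, the ILP from Theorem MSP has superpolynomial size with high probability on the very model used to test it. Gysel's algorithms [6] also list all minimal separators, and so take superpolynomial time on this model. The small exponent in the upper bound is consistent with the low counts reported for $m\le100$.

These lower bounds concern methods that list all minimal separators, and are not hardness results for the underlying problem. For complete data and fixed $k$, the problem is solvable in polynomial time [2,9], and Theorems 3 and 5 of [5] give a polynomial-size ILP that avoids the illegal separators. For missing data, however, listing all minimal separators is the only way given in [5] to find the legal ones.

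The closest earlier bound is Theorem 5 of [5]. It gives $O(2^km)$ legal minimal separators of size less than $m$ for complete data. Gysel, Lam and Gusfield [7] studied legal separators further for three states. The case of complete binary data is classical, since $G(M)$ is then chordal whenever there is a perfect phylogeny. We know of no earlier determination of the threshold in Theorem 1, and no earlier analysis of the CS problem.

Our constructions use two ideas from other work. The graphs that force many separators are the *creatures* of Abrishami et al. [1]. Characters made of a prefix, a suffix and a few small states, and the exchange of one-taxon states for missing entries, were used by van Iersel, Jones and Kelk [11] to build large minimal incompatible sets of eight-state characters.

## 2 Locating a Minimal Separator in the Tree

In this section we associate a subtree of the phylogeny with each minimal separator, and use it to count separators. The count will give the upper bounds for both problems.

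Assume that $n\ge3$ and that $M$ has a perfect phylogeny $T$. By splitting nodes of high degree and suppressing nodes of degree two, we may assume that every internal node has degree three. For each character we *cut* the at most $k-1$ edges on which its value changes, and also the edge at each taxon whose entry is missing. Put $d=k-1+t$. Then:

> Each character has at most $d$ cut edges. Each of its states $s$ is the set of taxa in one component $T_s$ of the forest left by deleting these edges.

In particular, at most $d$ edges leave $T_s$. We will also use the fact that exactly $z+2$ edges leave a subtree consisting of $z$ internal nodes. From here on, "node" always refers to the tree.

**Lemma 1.** *If $s$ and $s'$ are disjoint states, then $T_s\cap T_{s'}$ has at most $2d-2$ nodes. A family of pairwise disjoint states whose subtrees share a node has at most $4^d$ members.*

*Proof.* The intersection contains no taxon. If it has $z\ge1$ nodes, then $z+2$ edges leave it, and each of them leaves $T_s$ or $T_{s'}$. So $z+2\le2d$.

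Now let $v$ be a node shared by the family. For each member $s$, take a path from $v$ to a taxon of $s$, and truncate it to $2d-1$ nodes if it is longer. By the first part, the resulting paths are distinct. There are at most $3\cdot2^{2d-2}\le4^d$ such paths. □

For each minimal separator $S$, fix two full components $C$ and $D$. Call a taxon *red* if it belongs to a state in $C$, and *blue* if it belongs to a state in $D$. No taxon has both colors, although some may have neither. Every state in $S$ contains a red taxon and a blue taxon.

**Definition.** The *red span* is the smallest subtree of $T$ containing the red taxa, and the *blue span* is defined likewise. Their intersection $R$ is the *core* of $S$.

**Definition.** A pair $(Y,v)$ *describes* $S$ if $Y$ is a set of taxa containing all red taxa and no blue taxon, and $v$ is a node of the red span.

**Lemma 2.** *A pair $(Y,v)$ describes at most $4^d$ minimal separators.*

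*Proof.* Let $G_Y$ be the subgraph of $G(M)$ induced by the states contained in $Y$. If $(Y,v)$ describes $S$, then $G_Y$ contains $C$ and no member of $S$. So $C$ is a component of $G_Y$, and $S$ is determined as its set of neighbors in $G(M)$.

The subtrees $T_s$ with $s\in C$ have a connected union that contains all red taxa. Hence one of them contains $v$. States in different components of $G_Y$ are disjoint, so by Lemma 1 at most $4^d$ components have such a state. □

**Lemma 3.** *Every minimal separator with an empty core is legal, and there are at most $4^{d+1}n$ such separators.*

*Proof.* Take the shortest path from the red span to the blue span. Let $v$ be its first node and $e$ its first edge. Then $e$ separates the red taxa from the blue taxa, so $T_s$ contains $e$ for every $s\in S$. Two states of one character have disjoint subtrees, so $S$ is legal.

If $Y$ is the set of taxa on the side of $e$ containing $v$, then $(Y,v)$ describes $S$. There are fewer than $4n$ choices of $e$ and $v$, and Lemma 2 applies. □

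Now suppose that $R$ is nonempty. It consists of internal nodes. At each of them, both spans use at least two of the three edges, so they share an edge. Thus $R$ has at least two nodes.

Call the components of $T-R$ *branches*. No branch contains taxa of both colors, since the edge attaching it would then be in both spans. Call a branch red if it contains a red taxon, and call a node of $R$ red if a red branch is attached to it. Define blue branches and nodes likewise. Then:

- a leaf of $R$ has one red branch and one blue branch;
- a node of degree two in $R$ has at most one color;
- a node of degree three in $R$ has no color.

The next lemma is the key point. To pass a stretch of the core where a color is absent, a state of that color needs one nearby cut edge for each node it passes.

**Lemma 4.** *For each edge $e$ of $R$ and each color, there is a path $P$ in $R$ that contains $e$, has both end nodes of that color, and has the following property. If $P$ has $r$ nodes, then some character has $r$ cut edges lying entirely within distance $3d$ of each end of $e$. In particular, $r\le d$.*

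*Proof.* Say the color is red. There are red taxa on both sides of $e$, and $C$ is connected, so some $s\in C$ has taxa on both sides of $e$. The path between two such taxa lies in $T_s$. It meets $R$ in a path that contains $e$ and has red ends. Let $P$ be a shortest subpath with these two properties. No inner node of $P$ is red.

For a node $w$ of $P$, let $W_w$ be the component containing $w$ after the edges of $P$ are deleted from $T$. These $r$ components are disjoint. We show that each contains an edge that leaves $T_s$ and lies within distance $2d$ of $w$.

Suppose first that $w$ is an end of $P$, or is an inner node whose third edge is in $R$. Let $e'$ be the edge of $P$ at $w$ in the former case, and the third edge in the latter. Since $e'$ is in $R$, some $s'\in D$ has taxa on both sides of $e'$. So $T_{s'}$ contains a path inside $W_w$ from $w$ to a blue taxon. This path starts in $T_s$ and ends outside it. By Lemma 1, it leaves $T_s$ within its first $2d-2$ edges.

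Otherwise $w$ is an inner node whose third edge leads to a branch with no red taxon. Then $T_s\cap W_w$ consists of $z\ge1$ internal nodes. Two of the $z+2$ edges leaving it belong to $P$. The other $z$ lie in $W_w$ and leave $T_s$. So $z\le d$, and these edges are within distance $d$ of $w$.

We have found $r$ distinct cut edges of the character of $s$. Hence $r\le d$, and all of them are within distance $3d$ of each end of $e$. □

**Definition.** An internal node $v$ is *$q$-crowded* if some character has at least $q$ cut edges lying entirely within distance $3d$ of $v$. Let $\kappa_q$ be the number of $q$-crowded nodes.

**Corollary 1.** *Let $v$ be a node of a core $R$.*

*(a) The node $v$ is 2-crowded.*

*(b) If $v$ is not 3-crowded, then $R$ is a single edge.*

*(c) If $v$ is not 4-crowded, then every edge of $R$ at $v$ has a red end and a blue end, possibly the same one. If $v$ also has degree three in $R$, then $R$ is the three-edge star centered at $v$.*

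*Proof.* Apply Lemma 4, with both colors, to an edge $e$ of $R$ at $v$. Part (a) holds because $r\ge2$. In (b) both paths equal $e$, so both ends of $e$ have both colors and are leaves of $R$. In (c) each path has at most three nodes, so one of its ends is an end of $e$. If $v$ has degree three, it has no color. Each of its neighbors then has both colors and is a leaf of $R$. □

**Theorem 3.** *The number of minimal separators with a nonempty core, and hence the number of illegal minimal separators, is at most*
$$4^d(64n)^{\kappa_4+3}.$$
*If $\kappa_4=0$, it is at most $8\cdot4^d(\kappa_2+\kappa_3^2)$.*

*Proof.* Let $Y$ be the set of all taxa in red branches. Together with any node of $R$, it describes the separator. By Lemma 2 it suffices to count the pairs $(R,Y)$ and multiply by $4^d$.

By Corollary 1(c), $R$ has at most $\kappa_4+1$ nodes of degree three, and so at most $\kappa_4+3$ leaves. The leaves determine $R$, so there are at most $n^{\kappa_4+3}$ cores.

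Fix $R$. Call a node of $R$ *special* if it is a leaf of $R$, has degree three in $R$, or is 4-crowded. There are at most $3\kappa_4+4$ special nodes, and the remaining nodes form at most $3\kappa_4+3$ paths. At a special node there are at most two possibilities for the set of red branches. There are also at most two possibilities on each path: a one-node path is red or is not, and on a longer path red and blue alternate, by Corollary 1(c). So there are at most $2^{6\kappa_4+7}$ choices of $Y$. This proves the first bound.

Now let $\kappa_4=0$. Then $R$ is a path or a three-edge star. If $R$ is a single edge, it is an edge of the forest induced by the 2-crowded nodes, which gives at most $\kappa_2$ choices. Otherwise all nodes of $R$ are 3-crowded. A path is determined by its ends and a star by its center, which gives at most $\binom{\kappa_3}2+\kappa_3\le\kappa_3^2$ choices. In every case there are at most eight choices of $Y$, namely two at each leaf of $R$ and at most two for the inner nodes of a path. □

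## 3 The WS Problem

### 3.1 Upper Bounds

Deleting all cut edges of all characters leaves at most $dm+1$ components, and taxa in the same component have identical rows. Removing repeated rows does not change $G(M)$. So we may assume that $n\le dm+1$.

Clearly $\kappa_q\le n$, and $\kappa_q=0$ when $q>d$. Lemma 3 and Theorem 3 therefore give $O(m)$ minimal separators when $k+t\le3$, and $O(m^2)$ when $k+t=4$. The bound $2^{km}$ always holds, since there are at most $km$ states.

It remains to treat $k=2$ with any fixed $t$. We show that cores then have bounded size. Let $e$ be an edge of a core $R$, and let $s\in C$ have taxa on both sides of $e$. Apart from the edges at its missing taxa, the character of $s$ has at most one cut edge. So on one side of $e$, all but at most $t$ taxa belong to $s$, and that side has at most $t$ blue nodes.

By Lemma 4, every node of $R$ is within distance $d$ of a blue node. So every node of $R$ on this side is within distance $d$ of a blue node on this side or of the nearer end of $e$. There are at most $z=3(t+1)2^d$ such nodes.

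A tree of maximum degree three with $r\ge2$ nodes has an edge with at least $(r-1)/3$ nodes on each side. Hence $R$ has at most $3z+1$ nodes. There are $O(n)$ subtrees of this size, each with $O(1)$ choices of red branches. Lemmas 2 and 3 now give $O(m)$ minimal separators.

### 3.2 Linear and Quadratic Lower Bounds

**Definition.** A partition of the taxa into two nonempty sets $Y,Y'$ is a *bond* if each of the two sets is the union of a family of states that is connected in $G(M)$.

**Lemma 5.** *The states that meet both sides of a bond form a minimal separator. Different bonds give different separators.*

*Proof.* Let $S$ be this set of states. Every state that meets $Y$ meets a member of the connected family whose union is $Y$. So the states contained in $Y$ are connected, and every member of $S$ has a neighbor among them. The same holds for $Y'$. Thus $G(M)-S$ has exactly two components, both are full, and their unions recover the bond. □

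For example, take the $m$ binary characters $\{1,\dots,i\}\mid\{i+1,\dots,m+1\}$, for $1\le i\le m$. They have a perfect phylogeny, and each of them is a bond. So $f_{k,t}(m)\ge m$.

**Definition.** Let $P$ be a path of $r\ge1$ internal nodes of $T$. Choose two distinct edges leaving $P$, one at each end, and cut the other $r$ edges that leave $P$. The resulting character is a *link of order $r$* on $P$. It has $r+1$ states. Its *main state* consists of the taxa beyond the two chosen edges.

A link of order one cuts a single edge. A subtree with $\nu$ internal nodes carries $O(\nu)$ links of order at most four.

**Lemma 6.** *Let $T^*$ be a subtree consisting of $\nu$ internal nodes. If $M$ contains every link of order at most two on paths of $T^*$, then $G(M)$ has at least $\nu-1$ illegal minimal separators. If it contains every such link of order at most three, then $G(M)$ has at least $\binom\nu2$.*

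*Proof.* Take a path $v_1,\dots,v_r$ in $T^*$, with $r=2$ for the first claim and any $r\ge2$ for the second. Name the sets of taxa hanging from it as follows: $X_0$ and $X_1$ at $v_1$; $X_i$ at $v_i$ for $1<i<r$; and $X_r$ and $X_{r+1}$ at $v_r$.

Each set $X_i\cup X_{i+2}$ is the main state of a link in $M$. So the sets of even index and the sets of odd index form the two sides of a bond. Both states of the link that cuts only $v_1v_2$ meet both sides, so the separator is illegal. The spans of the two sides intersect exactly in the chosen path, so different paths give different bonds. □

Take a tree whose $\nu$ internal nodes form a path, and let $M$ consist of all links of order at most three. This is a complete four-state matrix with $O(\nu)$ characters and at least $\binom\nu2$ illegal minimal separators. We can repeat characters to reach any given $m$, so $f_{4,0}(m)=\Omega(m^2)$.

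In a link of order three on this tree, the state cut off at the middle node is a single taxon. Make that entry missing. The proof of Lemma 6 does not use this state, and the entry can be imputed as the main state. So also $f_{3,1}(m)=\Omega(m^2)$.

### 3.3 The Exponential Lower Bound

The following configuration is a creature in the sense of [1], stated here for $G(M)$.

**Definition.** A *$g$-creature* consists of two nonempty connected families of states $C_0,D_0$, and states $a_1,\dots,a_g,b_1,\dots,b_g$, such that:

- no member of $C_0$ meets a member of $D_0$;
- each $a_i$ meets a member of $C_0$ and no member of $D_0$;
- each $b_i$ meets a member of $D_0$ and no member of $C_0$;
- $a_i$ meets $b_j$ if and only if $i=j$.

We call the creature *illegal* if some character has two states that each meet both a member of $C_0$ and a member of $D_0$.

**Lemma 7.** *If $G(M)$ contains an illegal $g$-creature, then it has at least $2^g$ illegal minimal separators.*

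*Proof.* Fix $x\in C_0$ and $y\in D_0$. For $J\subseteq\{1,\dots,g\}$, put
$$C_J=C_0\cup\{a_i:i\in J\},\qquad D_J=D_0\cup\{b_i:i\notin J\}.$$
Both families are connected, and no member of one meets a member of the other. So the states outside them separate $x$ from $y$, and include a minimal $x,y$ separator $S_J$.

Any state that meets members of both families must belong to $S_J$. Hence $S_J$ is illegal, and $b_i\in S_J$ for $i\in J$. For $i\notin J$ we have $b_i\in D_J$, so $b_i\notin S_J$. Thus $S_J$ determines $J$. □

Let $g\ge2$ and $n=3g+2$. For $i<j$, let $\chi(i,j)$ be the character whose states are
$$\{1,\dots,i-1\},\qquad \{i,j\},\qquad \{j+1,\dots,n\},\qquad\text{and } \{l\}\text{ for } i<l<j,$$
with empty sets omitted. All these characters have a common perfect phylogeny. Take a path $u_1,\dots,u_n$ and attach taxon $l$ to $u_l$. For $\chi(i,j)$, give the nodes $u_i,\dots,u_j$ the state $\{i,j\}$, and give the earlier and later nodes of the path the prefix and suffix states.

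Let $M$ consist of the $4g$ characters $\chi(i,j)$ for the following pairs, where $1\le r\le g$:
$$
\{3r-2,\,3r+1\}\in C_0,\qquad \{3r-1,\,3r+2\}\in D_0,
$$
$$
a_r=\{3r,\,3r+1\},\qquad b_r=\{3r-1,\,3r\}.
$$
Since $j-i\le3$, every character has at most five states.

The family $C_0$ is a path covering the taxa congruent to 1 modulo 3, and $D_0$ is a path covering those congruent to 2. Taxon $3r$ lies in $a_r$ and $b_r$, and in no other listed pair. So the pairs form a $g$-creature. It is illegal because of the states $\{1,2\}$ and $\{5,\dots,n\}$ of $\chi(3,4)$. By Lemma 7, $G(M)$ has at least $2^g=2^{m/4}$ illegal minimal separators. The example in Section 1 is the case $g=25$.

The one-taxon states strictly between $i$ and $j$ play no part in the argument. Making one or both of them missing, in each character that has them, gives the same bound for $(k,t)=(4,1)$ and $(3,2)$. The missing entries can be imputed as the state $\{i,j\}$. Since $f_{k,t}$ is nondecreasing in $k$ and $t$, and characters can be repeated, this completes the proof of Theorem 1. □

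## 4 The CS Problem

The example above uses a long path in the tree, and a coalescent tree is unlikely to have one. We first show that every tree supports a large creature. We then show that the generator supplies the characters it needs.

### 4.1 Creatures on an Arbitrary Tree

We begin with a simple product argument.

**Lemma 8.** *A rooted binary tree with $\mu$ leaves has a set of at least $\mu^{1/3}$ leaves whose pairwise lowest common ancestors all have the same depth modulo 3.*

*Proof.* For a node $u$ and a residue $i$, let $g_i(u)$ be the largest size of a set of leaves below $u$ whose pairwise lowest common ancestors have depth congruent to $i$. At a leaf, all three values are 1.

Suppose $u$ has depth congruent to $i$, and children $u'$ and $u''$. Then $g_i(u)=g_i(u')+g_i(u'')$, and $g_j(u)=\max(g_j(u'),g_j(u''))$ for $j\ne i$. So the product $g_0g_1g_2$ at $u$ is at least the sum of the products at its children. By induction, the product at the root is at least $\mu$. □

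The next lemma allows for the extra mutations and the deleted entries that occur in the model.

**Lemma 9.** *Let $T^*$ be a subtree consisting of $\nu\ge125$ internal nodes, and let $e_0$ be an edge leaving it. There is a list of $O(\nu)$ links of order at most four on paths of $T^*$, each with at most four marked taxa, that has the following property.*

*Suppose that for each listed link, $M$ has a character obtained from it by possibly cutting $e_0$ as well, and possibly deleting entries of unmarked taxa. Then $G(M)$ has at least $2^{\nu^{1/3}/2}$ illegal minimal separators.*

*Proof.* Root $T$ on $e_0$. The nodes of $T^*$ and their children form a rooted binary tree with $\nu+1$ leaves. Take the set of leaves given by Lemma 8. One child $x_0$ of the lowest common ancestor of this set has at least half of the set below it. Call these leaves $f_1,\dots,f_g$. Then $g\ge\nu^{1/3}/2$, and so $g\ge3$.

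Measure depth from $x_0$. The paths from $x_0$ to $f_1,\dots,f_g$ diverge only at depths congruent to 2 modulo 3. Among the nodes of these paths other than the $f_j$, say that a node has *type 0* or *type 1* if its depth is congruent to 0 or 1, respectively. All these nodes are in $T^*$.

Such a node $x$ has exactly one child off the paths. Let $U(x)$ be the set of taxa at or below that child, and let $F_j$ be the set of taxa at or below $f_j$. All these sets are nonempty and pairwise disjoint. Choose one representative taxon in each.

The paths have a single node $y_0$ of depth 1 and a single node $z_0$ of depth 2. Since $g\ge3$, they diverge at some depth of at least 5. So they also contain a type 0 node $x_1$ of depth 3 and a type 1 node $y_1$ of depth 4.

We now define a creature.

- $C_0$ consists of the sets $U(x)\cup U(x')$, where $x\ne x_0$ has type 0 and $x'$ is its ancestor three levels up.
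- $D_0$ is defined in the same way from the type 1 nodes other than $y_0$.
- $a_j=F_j\cup U(x)$, where $x$ is the nearest type 0 node above $f_j$.
- $b_j=F_j\cup U(y)$, where $y$ is the nearest type 1 node above $f_j$.

Each member of $C_0$ or $D_0$ is the main state of a link of order four. Each $a_j$ or $b_j$ is the main state of a link of order at most three. List these links, and in each one mark the representatives of the two sets that form its main state.

The members of $C_0$ correspond to the edges of a tree on the type 0 nodes. So $C_0$ is connected and covers $U(x)$ for every type 0 node $x$. The same holds for $D_0$ and type 1. The remaining conditions for a $g$-creature follow from the disjointness of the sets $U(x)$ and $F_j$.

Finally, list a link that cuts only $y_0z_0$, and mark the representatives of $U(x_0)$, $U(y_0)$, $U(x_1)$ and $U(y_1)$. One of its states contains the first two sets, and the other contains the last two. So the creature is illegal.

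Cutting $e_0$ changes none of the main states used. In the last link, it removes only taxa beyond $e_0$ from the state containing $U(x_0)$ and $U(y_0)$. Deleting entries creates no new intersections, and every intersection we need is witnessed by a taxon marked in both links. So the illegal creature survives, and Lemma 7 applies. □

### 4.2 Lower Bounds for the Coalescent

Let $T$ be the coalescent tree, with its two root edges merged into one edge $e_0$. Its total length is $L=\sum_{j=2}^n j\xi_j$. This has mean $2\sum_{i<n}1/i$ and bounded variance. Also, $e_0$ has length at least $\xi_2$. So with high probability,
$$1\le L\le(\ln m)^2\qquad\text{and}\qquad \operatorname{length}(e_0)\ge1/\ln m.\tag{1}$$

**Lemma 10.** *Fix $0<\gamma<1$. With high probability there is a subtree $T^*$ of at least $m^{\gamma-o(1)}$ internal nodes, such that $e_0$ leaves $T^*$ and every edge incident with $T^*$ has length at least $m^{-\gamma-o(1)}$.*

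*Proof.* Consider a Yule process that starts with two lineages, in which each lineage splits after an independent exponential lifetime of rate 1. The period with $j$ lineages has rate $j$. Multiply its length by $2/(j-1)$, and stop at the end of the period with $n$ lineages. The result is the coalescent tree. All times below refer to the Yule process.

Put $\tau=\gamma\ln m$ and $\delta=\tau^{-3}$. The number of descendants of one lineage after time $u$ is geometric with mean $e^u$. So with probability $1-O(1/\tau)$, both of the following hold:

- there are at most $\tau e^\tau<n$ lineages at time $\tau+1$;
- the first root lineage has at least $e^\tau/\tau$ descendants at time $\tau$.

Call a split in the family of the first root lineage *bad* if one of its two new lineages has lifetime less than $\delta$. Consider a split at time $u\le\tau$. A specified new lineage has such a short lifetime with probability at most $\delta$. Given that it does, the split has at most $3e^{\tau-u}$ expected descendants at time $\tau$.

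Splits in this family occur at expected rate $e^u$. So the expected number of lineages at time $\tau$ that descend from a bad split is at most
$$\int_0^\tau e^u\cdot2\delta\cdot3e^{\tau-u}\,du=\frac{6e^\tau}{\tau^2}.$$
By Markov's inequality, with high probability at least $e^\tau/(2\tau)$ lineages of the family at time $\tau$ descend from no bad split.

Let $T^*$ consist of the splits in the family that are ancestral to these lineages. It is a subtree with at least $e^\tau/(2\tau)-1$ nodes, and $e_0$ leaves it. Every other edge incident with $T^*$ starts at a split that is not bad and occurs by time $\tau$. Such an edge exists for at least time $\delta$ while there are at most $\tau e^\tau$ lineages. Its length in $T$ is therefore at least $2\delta/(\tau e^\tau)=m^{-\gamma-o(1)}$. The edge $e_0$ is covered by (1). □

*Proof of the lower bounds in Theorem 2.* Let $k\ge3$ and $h=\min(k-1,4)$. Fix $0<\varepsilon<1/h$ and put $\gamma=1/h-\varepsilon$. Condition on a tree that satisfies (1) and Lemma 10. Let $\nu\ge m^{\gamma-o(1)}$ be the number of nodes of $T^*$.

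Fix a link of order at most $h$ on a path of $T^*$. Assign each of the first $h$ mutations of a character to a cut edge of this link, using every cut edge at least once. The mutations fall on their assigned edges with probability at least
$$\left(m^{-\gamma-o(1)}/L\right)^h=m^{-1+h\varepsilon-o(1)}.$$

For $k\ge5$ we use the links listed in Lemma 9. We also require that the other $k-5$ mutations fall on $e_0$, and that no marked entry is deleted. This multiplies the probability by at least $(\ln m)^{-3(k-5)}(1-p)^4=m^{-o(1)}$.

The $m$ characters are independent given the tree. So the probability that none of them supplies the link is at most $\exp(-m^{h\varepsilon-o(1)})$. Only $O(m)$ links are needed, so with high probability all of them are supplied.

Lemma 6 now gives $I\ge m^{1/2-\varepsilon-o(1)}$ for $k=3$, and $I\ge m^{2/3-2\varepsilon-o(1)}$ for $k=4$. For $k\ge5$ and any fixed $p<1$, Lemma 9 gives $\log_2I\ge m^{1/12-\varepsilon/3-o(1)}$. Since $\varepsilon$ can be arbitrarily small, the bounds follow. □

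### 4.3 Upper Bounds for the Coalescent

Let $p=0$. Section 2 applies with $d=k-1$, where the cut edges of a character are the edges that carry its mutations.

**Lemma 11.** *For each fixed $q\ge2$, with high probability $\kappa_q\le m^{1/q}\ln m$.*

*Proof.* Give *rank* $j$ to the split that ends the period with $j$ lineages. Its height above the leaves is $H_j=\sum_{i=j+1}^n\xi_i$. By Minkowski's inequality,
$$\mathbb E H_j^q\le q!\left(\sum_{i>j}\frac{2}{i(i-1)}\right)^q\le q!\,(2/j)^q.$$

A ball of radius $3d$ in $T$ has at most $\beta=3\cdot2^{3d}$ nodes. So at most $\beta$ nodes have $e_0$ in their ball. For any other internal node $v$, let $j(v)$ be the least rank of a node in its ball. Every edge in the ball has length at most $H_{j(v)}$, and at most $\beta$ nodes share a value of $j(v)$.

For $v$ to be $q$-crowded, some character must have $q$ mutations in its ball. Given the tree, this has probability at most $m\,2^k(\beta H_{j(v)}/L)^q$. We use this bound when $j(v)>j_0=\lceil m^{1/q}\rceil$, and the bound 1 otherwise. Then
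$$
\mathbb E\left[\kappa_q\mathbf 1_{L\ge1}\right]\le\beta+\beta j_0+\beta\sum_{j>j_0}m\,2^k\beta^q\,q!\,(2/j)^q=O(m^{1/q}).
$$
The lemma follows from (1) and Markov's inequality. □

*Proof of the upper bounds in Theorem 2.* Apply Theorem 3 and Lemma 11, recalling that $\kappa_q=0$ for $q\ge k$.

- For $k=2$ we get $I=0$.
- For $k=3$ we get $I=O(\kappa_2)\le m^{1/2+o(1)}$.
- For $k=4$ we get $I=O(\kappa_2+\kappa_3^2)\le m^{2/3+o(1)}$.
- For $k\ge5$ we get $I\le4^d(64m)^{\kappa_4+3}\le2^{m^{1/4+o(1)}}$. □

The proof identifies why simulated complete data has so many fewer separators than the worst case. An illegal separator requires two mutations of one character to fall close together in the tree. Superpolynomial growth requires four to do so, at many places, and this happens at no more than $m^{1/4+o(1)}$ nodes. From five states on, it nevertheless happens often enough.

Two questions remain open. One is the correct exponent for each fixed $k\ge5$, which we have only placed between $1/12$ and $1/4$. The other is whether comparable upper bounds hold when entries are deleted at a constant rate.
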